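\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\K}{\mathcal K}
\newcommand{\bo}{\mathcal O}
\newcommand{\Reg}{\mathsf{Reg}_D}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Riemannian Optimistic Algorithms via a Single Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the dynamic regret theorem of Wang, Yuan, Hong, Hu, Wang and Shi for Riemannian online optimistic gradient descent, with its original step sizes and constants. First, we derive a one-step inequality for a nonnegative potential by differentiating one function along the step of the algorithm. Its sum is the regret bound. Next, we apply the same inequality to Riemannian zero-sum games. It yields the best-iterate and linear last-iterate theorems of those authors in a few lines each, without their holonomy estimates. These two theorems then hold for larger step sizes and without a bound on the gradient.
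\end{abstract}

\section{Introduction}

Optimistic methods use the last gradient as a forecast of the next one, and they perform well when the losses change slowly. We study them in \emph{Riemannian online convex optimization}. In round $t$, a learner picks a point $x_t$ in a geodesically convex subset $\K$ of a manifold $\M$. It then pays $f_t(x_t)$ and observes $\nabla f_t(x_t)$. Its \emph{dynamic regret} against $u_1,\dots,u_T\in\K$ is
\[
\Reg=\sum_{t=1}^T\big(f_t(x_t)-f_t(u_t)\big).
\]
The goal is to bound this by the \emph{path-length} and the \emph{gradient variation},
\[
P_T=\sum_{t=2}^T d(u_t,u_{t-1}),\qquad
V_T=\sum_{t=2}^T\delta_t^2,\quad\text{where }\ 
\delta_t=\sup_{x\in\K}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|.
\]

Wang et al.\ \cite{W} introduced Riemannian online optimistic gradient descent (R-OOGD) and proved such a bound in their Theorem~1, which we take as their main theorem. They also analyzed the same iteration in zero-sum games, where it is called R-OGDA. Their longest argument proves best-iterate and last-iterate convergence (their Theorems~4 and~5). It follows an auxiliary sequence of extrapolated points, and so it has to control parallel transport around geodesic quadrilaterals. We obtain all three theorems from one inequality, in which vectors are transported only along the steps of the algorithm.

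\paragraph{Contribution} Our theorems are numbered as in \cite{W}.
\begin{itemize}
\item We prove a one-step inequality for the optimistic update driven by arbitrary tangent vectors (Lemma~\ref{lem:step}). Its proof is a single derivative computation.
\item We deduce the main theorem at full strength (Theorem~\ref{thm:reg}). The only outside inputs are two textbook comparison facts.
\item We deduce stronger forms of the best-iterate and last-iterate theorems (Theorems~\ref{thm:best} and~\ref{thm:last}). The saving is largest here; see Table~\ref{tab}.
\end{itemize}
For completeness, we also derive the meta-expert and average-iterate bounds (Theorems~\ref{thm:ada} and~\ref{thm:avg}). These two statements differ from the printed ones in ways that we specify, and nothing else depends on them.

\begin{table}[ht]
\centering\small
\begin{tabular}{|p{2.3cm}|p{7.3cm}|p{4.3cm}|}
\hline
Result & Ingredients in \cite{W} & Ingredients here\\ \hline
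Dynamic regret & Curved law of cosines and transport distortion lemma \cite{Al}; distortion lemma of \cite{AS}; three telescoping sums & Lemma~\ref{lem:step}; Rauch comparison; one telescoping sum\\ \hline
Best and last iterate & Curved law of cosines; transport distortion lemma; auxiliary sequence with a second potential; Gauss--Bonnet-type holonomy bound; two-point Jacobi field bound; a $\sinh/\sin$ estimate; ratios of successive gradient norms & Lemma~\ref{lem:step}, with the same potential\\ \hline
\end{tabular}
\caption{The two analyses compared. Both rest on the Hessian comparison theorem.}\label{tab}
\end{table}

\section{Related Work}

We review the closest results and identify the ideas that we borrow.

\subsection{Online Convex Optimization}

\paragraph{Euclidean setting} Gradient-variation bounds are due to Chiang et al.\ \cite{Ch}, and the optimistic framework to Rakhlin and Sridharan \cite{RS}. As in that literature, we cancel part of the forecast error against a negative squared step length. Zhao et al.\ \cite{Z} obtained dynamic regret bounds by combining several step sizes through Optimistic Hedge.

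\paragraph{Riemannian setting} Hu, Wang and Abernethy \cite{HWA} carried this scheme to Hadamard manifolds using Fr\'echet means. The closest work to ours is \cite{W}. Its regret proof already telescopes the cross term of our potential, so our proof of Theorem~\ref{thm:reg} is a shorter route to the same cancellation. The device of differentiating the inverse exponential map along a geodesic appears in Alimisis et al.\ \cite{Al}. R-OOGD is also presented in the monograph \cite[Chapter~6]{WS}; we have made a detailed comparison only with \cite{W}. Roux, Mart\'inez-Rubio and Pokutta \cite{RMP} remove the curvature constants on Hadamard manifolds, for a different, implicit algorithm.

\subsection{Optimistic Algorithms in Zero-sum Games}

\paragraph{Euclidean games} The iteration goes back to Popov \cite{P}. Our potential is a variant of the Hilbert space energy of Malitsky and Tam \cite[Lemma~2.4]{MT}, who also derive a linear rate from it \cite[Theorem~2.9]{MT}; see also \cite{MOP}. Their energy contains the squared previous step. We use the squared forecast error instead, which keeps the potential nonnegative for adversarial losses.

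\paragraph{Riemannian games} Hu et al.\ \cite{H24} use holonomy bounds to analyze two other extragradient-type methods. They prove last-iterate rates without strong monotonicity, which is a question we do not address. Confining the iterates to a ball by induction is done in \cite{W,H24}, and \cite[Remark~2]{H24} notes that confinement makes a gradient bound unnecessary.

\section{Preliminaries}

\paragraph{Riemannian geometry} Manifolds are complete, with sectional curvatures in $[\kappa,K]$. We write $\log_x=\exp_x^{-1}$ and $h_u(x)=\frac12d^2(x,u)$. Parallel transport along the geodesic from $x$ to $y$ is $\Gamma_x^y$. For $D>0$, with $D<\pi/(2\sqrt K)$ if $K>0$, set
\[
\sigma(K,D)=\begin{cases}\sqrt K D\cot(\sqrt KD)&K>0,\\1&K\le0,\end{cases}
\qquad
\zeta(\kappa,D)=\begin{cases}\sqrt{-\kappa}D\coth(\sqrt{-\kappa}D)&\kappa<0,\\1&\kappa\ge0.\end{cases}
\]
Thus $0<\sigma\le1\le\zeta$. Suppose that $d(x,u)\le D$ and that $u$ is not a cut point of $x$. Then $\nabla h_u(x)=-\log_xu$, and the Hessian and Rauch (metric) comparison theorems \cite[Chapter~11]{Lee} give
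\begin{gather}
\sigma(K,D)\,I\preceq\Hess h_u(x)\preceq\zeta(\kappa,D)\,I,\label{eq:hess}\\
\|(\mathrm d\log_x)_u\|\le \sup_{0<\theta<\pi/2}\frac{\theta}{\sin\theta}<2.\label{eq:rauch}
\end{gather}

As in \cite{W}, the inverse exponential map is taken to be well defined on the region under study. This region is $\K$ in Section~\ref{sec:oco}, and the ball of radius $3D_1$ about the equilibrium in Section~\ref{sec:game}. Precisely, no two of its points are cut points of each other, and a step of the algorithm between two of its points follows their minimizing geodesic. The proofs in \cite{W} use this when they identify $\log_{x_t}x_{t+1}$ with the update vector.

\paragraph{Function classes} A differentiable function $f$ is \emph{$\mu$-strongly g-convex} if
\[
f(y)\ge f(x)+\ip{\nabla f(x)}{\log_xy}+\tfrac\mu2d^2(x,y)
\]
for all $x,y$, and \emph{g-convex} if this holds with $\mu=0$. Concavity refers to $-f$. The function is \emph{$G$-Lipschitz} if $\|\nabla f\|\le G$, and \emph{$L$-smooth} if $\|\nabla f(y)-\Gamma_x^y\nabla f(x)\|\le Ld(x,y)$.

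\section{Riemannian Online Optimization with Dynamic Regret}\label{sec:oco}

In this section, we recall the algorithm, state the one-step inequality, and give the regret bounds that follow from it.

\subsection{The Optimistic Update and Its Potential}

Write $g_t=\nabla f_t(x_t)$. Starting from $x_0=x_1$, R-OOGD performs
\begin{equation}\label{eq:alg}
x_{t+1}=\exp_{x_t}v_t,\qquad v_t=-2\eta g_t+\eta\Gamma_{x_{t-1}}^{x_t}g_{t-1}\qquad(t\ge1).
\end{equation}
The loss $f_0$ is not specified in \cite{W}. We allow both natural choices, $g_0=0$ and $g_0=g_1$. Define the scaled forecast error
\[
e_t=\eta\big(g_t-\Gamma_{x_{t-1}}^{x_t}g_{t-1}\big)\qquad(t\ge1),
\]
and put $e_0=-\eta g_0$ and $v_0=0$. Then
\begin{equation}\label{eq:ev}
e_t+v_t=-\eta g_t\qquad(t\ge0).
\end{equation}
Given $0<\sigma\le1\le\zeta$, let $c=\zeta^2/\sigma\ge1$. The potential and the linearized regret are
\[
\Phi_t(u)=\tfrac12d^2(x_t,u)+\ip{e_t}{\log_{x_t}u}+c\|e_t\|^2,
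\qquad r_t(u)=-\ip{g_t}{\log_{x_t}u}.
\]
Young's inequality gives
\begin{equation}\label{eq:sand}
\tfrac14d^2(x_t,u)\le\Phi_t(u)\le d^2(x_t,u)+2c\|e_t\|^2 .
\end{equation}

\begin{lemma}\label{lem:step}
Run \eqref{eq:alg} with any $\eta>0$ and any vectors $g_t\in T_{x_t}\M$. Fix $t\ge0$ and $u\in\M$. If $h_u$ is smooth with $\sigma I\preceq\Hess h_u\preceq\zeta I$ along the step $\gamma(s)=\exp_{x_t}(sv_t)$, $0\le s\le1$, then
\[
\Phi_{t+1}(u)+\eta\,r_{t+1}(u)\le\Phi_t(u)+c\|e_{t+1}\|^2-\frac\sigma4\|v_t\|^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}.

\subsection{Dynamic Regret Analysis}

We work under the hypotheses of \cite{W}.

\begin{assumption}\label{a1}
The set $\K$ is g-convex with diameter at most $D_0$, and $D_0<\pi/(2\sqrt K)$ if $K>0$. Each $f_t$ is g-convex, $G$-Lipschitz and $L$-smooth on $\K$.
\end{assumption}

\begin{assumption}\label{a2}
The iterates of \eqref{eq:alg} remain in $\K$.
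\end{assumption}

For the rest of this section, $\sigma=\sigma(K,D_0)$ and $\zeta=\zeta(\kappa,D_0)$.

\subsubsection{Dynamic Regret for R-OOGD}

\begin{theorem}\label{thm:reg}
Under Assumptions~\ref{a1} and~\ref{a2}, if $0<\eta\le\sigma/(4\zeta L)$, then for all $u_1,\dots,u_T\in\K$,
\[
\Reg\le\frac{D_0^2+2D_0P_T}{\eta}+\eta\,\frac{4\zeta^2}{\sigma}\,(G^2+V_T).
\]
If $V_T$ is known, a suitable $\eta$ gives $\Reg=\bo\big((1+P_T)\sqrt{1+V_T}\big)$.
\end{theorem}

The proof is in Appendix~\ref{app:reg}. The case $P_T=0$ is the static regret bound.

\subsubsection{Dynamic Regret for the Meta-Expert Algorithm}

Let $\K$ be closed, and put
\[
Q=D_0^2+2D_0P_T,\qquad W=G^2+V_T,\qquad A=D_0(LD_0+\zeta G)/\sigma .
\]
For $i=1,\dots,N$, expert $i$ produces $x_{t,i}$ by running \eqref{eq:alg} with
\[
\eta_i=\min\Big\{\frac{2^{i-1}D_0}{4G\sqrt{cT}},\ \frac{\sigma}{4\zeta L}\Big\},
\]
where $N=\bo(\log T)$ is the first index with $\eta_i=\sigma/(4\zeta L)$. Let $X_t(w)$ minimize $\sum_iw_ih_{x_{t,i}}$ over $\K$. The learner plays $x_t=X_t(w_t)$, with probability weights $w_{t,i}\propto\exp(-\beta(\sum_{j<t}l_{j,i}+m_{t,i}))$. Here $l_{t,i}=\ip{\nabla f_t(x_t)}{\log_{x_t}x_{t,i}}$, $m_1=0$, and
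\[
m_{t,i}=\ip{\nabla f_{t-1}(\tilde x_t)}{\log_{\tilde x_t}x_{t,i}},\qquad\tilde x_t=X_t(w_{t-1})\qquad(t\ge2).
\]

\begin{theorem}\label{thm:ada}
Suppose that Assumption~\ref{a1} holds and that every expert satisfies Assumption~\ref{a2}. With $\Lambda=2+\ln N$ and $\beta=\min\{1/(3A),\sqrt{\Lambda/(D_0^2W)}\}$,
\[
\Reg\le\frac{6\zeta}{\sqrt\sigma}\sqrt{QW}+\frac{8\zeta L}{\sigma}Q+3D_0\sqrt{\Lambda W}+3A\Lambda .
\]
\end{theorem}

This is the rate $\bo(\sqrt{(1+V_T+P_T)(1+P_T)})$ of \cite[Theorem~2]{W}, where $\log\log T$ factors are also suppressed. Our version differs from the printed one in three ways. The hint uses $f_{t-1}$, since $f_t$ is not yet known. The step sizes are capped so that Theorem~\ref{thm:reg} applies. The rate $\beta$ is retuned to allow for positive curvature, and we display the resulting dependence on $\sigma$. The reduction to Theorem~\ref{thm:reg}, given in Appendix~\ref{app:rest}, is that of \cite{Z,HWA}.

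\section{Application: Nash Equilibrium Seeking in Riemannian Zero-sum Games}\label{sec:game}

We now apply Lemma~\ref{lem:step} on a product manifold, with an equilibrium as the comparator.

\subsection{Formulation and Algorithm}

Consider $\min_{x\in\M}\max_{y\in\N}f(x,y)$. Write $z=(x,y)$ and $F=(\nabla_xf,-\nabla_yf)$. R-OGDA is the iteration \eqref{eq:alg} on $\M\times\N$, with iterates $z_t$, initial points $z_0=z_1$, and $g_t=F(z_t)$ for $t\ge0$. In particular, $e_1=0$.

\begin{assumption}\label{a3}
The payoff $f$ is $L$-smooth, $\mu$-strongly g-convex in $x$ and $\mu$-strongly g-concave in $y$, where $\mu\ge0$. It has a Nash equilibrium $z^*$ with $R:=d(z_1,z^*)\le D_1$, and $D_1<\pi/(6\sqrt K)$ if $K>0$.
\end{assumption}

In this section, $\sigma=\sigma(K,3D_1)$, $\zeta=\zeta(\kappa,3D_1)$ and $\Phi_t=\Phi_t(z^*)$. The bounds \eqref{eq:hess} hold on the product, because the Hessian there is the direct sum of the Hessians on the factors.

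\begin{lemma}\label{lem:game}
Under Assumption~\ref{a3}, let $0<\eta\le\sigma/(2\zeta L)$. Then every step lies within distance $\sqrt2R$ of $z^*$, and for $t\ge1$,
\begin{equation}\label{eq:desc}
\Phi_{t+1}+\eta\mu\,d^2(z_{t+1},z^*)+\Big(\frac\sigma4-c\eta^2L^2\Big)\|v_t\|^2\le\Phi_t .
\end{equation}
\end{lemma}

\subsection{Average-Iterate Analysis}

Define $\bar z_t=(\bar x_t,\bar y_t)$ by $\bar z_1=z_1$ and $\bar z_{t+1}=\exp_{\bar z_t}\big(\frac1{t+1}\log_{\bar z_t}z_{t+1}\big)$.

\begin{theorem}\label{thm:avg}
Under the hypotheses of Lemma~\ref{lem:game}, let $z=(x,y)$ satisfy $d(z,z^*)\le\frac32D_1$, and put $\rho=d(z_1,z)$. Then
\[
f(\bar x_T,y)-f(x,\bar y_T)\le\frac1T\Big(LD_1\rho+\frac{\rho^2}{2\eta}\Big).
\]
\end{theorem}

For $\rho\le D_1$, this gives the constant of \cite[Theorem~3]{W}. That theorem is printed with $z$ ranging over all of $\M\times\N$. Appendix~\ref{app:rest} contains our proof, together with an example showing that some restriction on $z$ is necessary.

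\subsection{Last-Iterate/Best-Iterate Analysis}

\begin{theorem}\label{thm:best}
Under Assumption~\ref{a3}, if $0<\eta\le\sigma/(4\zeta L)$, then
\[
\sum_{t=1}^\infty\|\nabla f(z_t)\|^2\le\frac{8(1+\eta L)^2R^2}{3\sigma\eta^2}.
\]
Hence $\min_{t\le T}\|\nabla f(z_t)\|=\bo(1/\sqrt T)$ and $\|\nabla f(z_t)\|\to0$.
\end{theorem}

\begin{theorem}\label{thm:last}
Under Assumption~\ref{a3} with $\mu>0$, if $0<\eta\le\sigma/(4\zeta L)$, then for $t\ge1$,
\[
d^2(z_t,z^*)\le2(1+\eta\mu)^{-(t-1)}\,d^2(z_1,z^*).
\]
\end{theorem}

Lemma~\ref{lem:game} and both theorems are proved in Appendix~\ref{app:game}. The theorems imply Theorems~4 and~5 of \cite{W}. Among other conditions, those require $\eta\le1/(20L)$ and $\eta\Upsilon\le\sigma$ for a constant $\Upsilon\ge\frac{28}5(\zeta-\sigma)L$. Their step sizes therefore satisfy
\[
\eta\zeta L=\eta\sigma L+\eta(\zeta-\sigma)L\le\frac\sigma{20}+\frac{5\sigma}{28}<\frac\sigma4 .
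\]
The last-iterate bound in \cite{W} is $2(1+1/\sigma)(1+\eta\mu/2)^{-t}d^2(z_1,z^*)$. Ours is smaller, because $\eta\mu\le\frac14$ gives $2(1+\eta\mu)<4\le2(1+1/\sigma)$.\footnote{The indexing in \cite{W} can also be read so that $z_1$ is one gradient step from $z_0$. Our bound is then $2(1+\eta\mu)^{-t}d^2(z_0,z^*)$. Since $d(z_1,z^*)\ge(1-\eta L)d(z_0,z^*)\ge\frac34d(z_0,z^*)$ and $32/9<4$, the implication still holds.}

\section{Conclusion}

One potential accounts for the dynamic regret of R-OOGD and for the convergence rates of R-OGDA, and none of these results needs a holonomy estimate. In the online setting we have kept the assumption of \cite{W} that the iterates remain in $\K$. Enforcing this by projection while keeping the same bound is a natural next question.

\appendix

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

Extend $e_t$ and $v_t$ to parallel fields $e$ and $v=\dot\gamma$ along $\gamma$. Let $H_s=\Hess h_u(\gamma(s))$, and consider
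\[
\varphi(s)=h_u(\gamma(s))-\ip{\nabla h_u(\gamma(s))}{e+sv}.
\]
When we differentiate, the two terms $\ip{\nabla h_u}{v}$ cancel, leaving
\[
\varphi'(s)=-\ip{H_sv}{e+sv}\le\zeta\|v_t\|\|e_t\|-s\sigma\|v_t\|^2 .
\]
Integration and Young's inequality give
\[
\varphi(1)-\varphi(0)\le\zeta\|v_t\|\|e_t\|-\frac\sigma2\|v_t\|^2\le c\|e_t\|^2-\frac\sigma4\|v_t\|^2 .
\]
By \eqref{eq:ev}, at $s=1$ we have $e+v=-\eta\Gamma_{x_t}^{x_{t+1}}g_t=e_{t+1}-\eta g_{t+1}$. Since $\nabla h_u(x)=-\log_xu$,
\[
\varphi(0)=\Phi_t(u)-c\|e_t\|^2,\qquad
\varphi(1)=\Phi_{t+1}(u)-c\|e_{t+1}\|^2+\eta\,r_{t+1}(u).
\]
Substituting these values proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Let $u,u'\in\K$ and $p=d(u,u')\le D_0$. Integrating \eqref{eq:rauch} along the geodesic from $u$ to $u'$ gives $\|\log_{x_t}u'-\log_{x_t}u\|\le2p$. Hence
\begin{equation}\label{eq:move}
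\Phi_t(u')-\Phi_t(u)\le D_0p+2p\|e_t\|\le D_0p+p^2+\|e_t\|^2\le2D_0p+c\|e_t\|^2 .
\end{equation}
By g-convexity, $\Reg\le\sum_{t=1}^Tr_t(u_t)$. All steps lie in $\K$, so \eqref{eq:hess} lets us sum Lemma~\ref{lem:step} with $u=u_{t+1}$ over $t=0,\dots,T-1$. Apply \eqref{eq:move} to $\Phi_t(u_{t+1})-\Phi_t(u_t)$ for $1\le t<T$, and apply \eqref{eq:sand} to the end terms $\Phi_0(u_1)$ and $-\Phi_T(u_T)$. This yields
\[
\eta\,\Reg\le D_0^2+2D_0P_T+2c\big(\|e_0\|^2+\|e_1\|^2\big)
+\sum_{t=2}^T\Big(2c\|e_t\|^2-\frac\sigma4\|v_{t-1}\|^2\Big).
\]
For either choice of $g_0$, we have $\|e_0\|^2+\|e_1\|^2=\eta^2\|g_1\|^2\le\eta^2G^2$. For $t\ge2$, smoothness gives $\|e_t\|\le\eta(\delta_t+L\|v_{t-1}\|)$. The step size condition says $c\eta^2L^2\le\sigma/16$, so
\[
2c\|e_t\|^2\le4c\eta^2\delta_t^2+\frac\sigma4\|v_{t-1}\|^2 .
\]
Therefore $\eta\,\Reg\le D_0^2+2D_0P_T+c\eta^2(2G^2+4V_T)$, which implies the stated bound. For the last assertion, take $\eta=\min\{D_0/\sqrt{4c(G^2+V_T)},\ \sigma/(4\zeta L)\}$. \hfill$\blacksquare$

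\section{Proofs of Lemma~\ref{lem:game} and Theorems~\ref{thm:best} and~\ref{thm:last}}\label{app:game}

\paragraph{Proof of Lemma~\ref{lem:game}} Since $F(z^*)=0$, smoothness gives
\begin{equation}\label{eq:lip}
\|F(z)\|\le Ld(z,z^*),\qquad\|e_t\|\le\eta L\|v_{t-1}\|\quad(t\ge1).
\end{equation}
Convexity and concavity, used first at $z$ and then at $z^*$, give
\begin{equation}\label{eq:mono}
-\ip{F(z)}{\log_zz^*}\ge f(x,y^*)-f(x^*,y)+\frac\mu2d^2(z,z^*)\ge\mu\,d^2(z,z^*).
\end{equation}
We show by induction that $\Phi_t\le R^2/2$ and $\|v_{t-1}\|\le\sqrt2R$. Both hold at $t=1$, since $e_1=0$ and $v_0=0$. If they hold at $t$, then $d(z_t,z^*)\le\sqrt2R$ by \eqref{eq:sand}. By \eqref{eq:ev}, \eqref{eq:lip} and $\eta L\le\frac12$,
\[
\|v_t\|\le\eta L\big(d(z_t,z^*)+\|v_{t-1}\|\big)\le\sqrt2R .
\]
So the step from $z_t$ stays within $2\sqrt2R\le3D_1$ of $z^*$, and Lemma~\ref{lem:step} applies with $u=z^*$. With \eqref{eq:lip} and \eqref{eq:mono}, it gives \eqref{eq:desc}. As $c\eta^2L^2\le\sigma/4$, we get $\Phi_{t+1}\le\Phi_t$, which closes the induction. Finally, $h_{z^*}$ is convex along each step, so the bound $\sqrt2R$ extends from the endpoints to the whole step. \hfill$\blacksquare$

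\medskip
In the next two proofs, $c\eta^2L^2\le\sigma/16$. The coefficient of $\|v_t\|^2$ in \eqref{eq:desc} is then at least $3\sigma/16$.

\paragraph{Proof of Theorem~\ref{thm:best}} Summing \eqref{eq:desc} gives $\sum_{t\ge1}\|v_t\|^2\le\frac{16}{3\sigma}\Phi_1=\frac{8R^2}{3\sigma}$. By \eqref{eq:ev} and \eqref{eq:lip},
\[
\eta\|\nabla f(z_t)\|=\|v_t+e_t\|\le\|v_t\|+\eta L\|v_{t-1}\| .
\]
Since $v_0=0$, the triangle inequality in $\ell^2$ finishes the proof. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:last}} Comparing \eqref{eq:lip} with \eqref{eq:mono} shows that $\mu\le L$, so $\eta\mu\le\frac14$. By \eqref{eq:sand}, \eqref{eq:lip} and then \eqref{eq:desc},
\[
\eta\mu\,\Phi_{t+1}\le\eta\mu\,d^2(z_{t+1},z^*)+\frac\sigma{32}\|v_t\|^2\le\Phi_t-\Phi_{t+1}.
\]
Hence $d^2(z_t,z^*)\le4\Phi_t\le4(1+\eta\mu)^{-(t-1)}\Phi_1=2(1+\eta\mu)^{-(t-1)}R^2$. \hfill$\blacksquare$

\section{Proofs of Theorems~\ref{thm:ada} and~\ref{thm:avg}}\label{app:rest}

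\paragraph{Proof of Theorem~\ref{thm:ada}} We use the Optimistic Hedge inequality of Syrgkanis et al.\ \cite{S}, as stated in \cite[Lemma~1]{Z}. For vectors $l_t,m_t\in\mathbb R^N$, the weights $w_t$ defined from them as above, and each $i$,
\[
\sum_{t=1}^T\big(\ip{w_t}{l_t}-l_{t,i}\big)\le\frac{2+\ln N}\beta+\beta\sum_{t=1}^T\|l_t-m_t\|_\infty^2-\frac1{4\beta}\sum_{t=2}^T\|w_t-w_{t-1}\|_1^2 .
\]

At $x=X_t(w)$, let $a=\sum_iw_i\log_xx_{t,i}$ be the negative gradient of the function being minimized. Optimality gives $\ip a{\log_xx_{t,i}}\le0$ for each $i$. Averaging with the weights $w_i$ gives $a=0$. Thus $\ip{w_t}{l_t}=0$, and g-convexity yields $f_t(x_t)-f_t(x_{t,i})\le\ip{w_t}{l_t}-l_{t,i}$.

For $t\ge2$, the function $\sum_iw_{t,i}h_{x_{t,i}}$ has Hessian at least $\sigma I$ on $\K$. By the previous paragraph, its gradient vanishes at $x_t$ and has norm at most $D_0\|w_t-w_{t-1}\|_1$ at $\tilde x_t$. So $d(x_t,\tilde x_t)\le D_0\|w_t-w_{t-1}\|_1/\sigma$. By smoothness and \eqref{eq:hess}, the map $x\mapsto\ip{\nabla f_{t-1}(x)}{\log_xx_{t,i}}$ is $(LD_0+\zeta G)$-Lipschitz. Therefore
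\[
\|l_t-m_t\|_\infty\le D_0\delta_t+A\|w_t-w_{t-1}\|_1 .
\]
Also $\|l_1\|_\infty\le D_0G$ and $2\beta A^2\le1/(4\beta)$. The regret against each expert is thus at most
\[
\Lambda/\beta+2\beta D_0^2W\le3A\Lambda+3D_0\sqrt{\Lambda W}.
\]

Let $\eta^*=\min\{\sqrt{Q/(4cW)},\sigma/(4\zeta L)\}$. Since $W\le4G^2T$, we have $\eta_1\le\eta^*\le\eta_N$, so some $\eta_i$ lies in $[\eta^*/2,\eta^*]$. By Theorem~\ref{thm:reg}, this expert has dynamic regret at most $6\sqrt{cQW}+8\zeta LQ/\sigma$. Adding the two bounds proves the theorem. \hfill$\blacksquare$

\paragraph{Proof of Theorem~\ref{thm:avg}} By Lemma~\ref{lem:game}, all steps lie within $(\sqrt2+\frac32)D_1<3D_1$ of $z$. Lemma~\ref{lem:step} and \eqref{eq:lip} then give $\eta r_{t+1}(z)\le\Phi_t(z)-\Phi_{t+1}(z)$ for $t\ge1$. By convexity and concavity,
\[
\sum_{t=1}^T\big(f(x_t,y)-f(x,y_t)\big)\le\sum_{t=1}^Tr_t(z)\le r_1(z)+\frac{\Phi_1(z)}\eta\le LD_1\rho+\frac{\rho^2}{2\eta}.
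\]
The function $q(x',y')=f(x',y)-f(x,y')$ is g-convex, so $(t+1)q(\bar z_{t+1})\le tq(\bar z_t)+q(z_{t+1})$. By induction, the leftmost sum is at least $Tq(\bar z_T)$. \hfill$\blacksquare$

\paragraph{Why the comparator must be restricted} On $\mathbb R^2$, consider
\[
(x,y)\mapsto\max_{|a|\le1}\min_{|b|\le1}(ax+by-ab).
\]
The maximum and minimum commute, so this Lipschitz function is convex-concave. It equals $xy$ on $[-1,1]^2$, because $ax+by-ab=xy-(a-y)(b-x)$. Convolve it with a radial mollifier of radius $\frac12$. The result $\psi$ is convex-concave, is $G$-Lipschitz and $L$-smooth for some $G$ and $L$, and equals $xy$ on $[-\frac12,\frac12]^2$.

For $0<\varepsilon\le1$, the payoff $f(z)=\psi(\varepsilon z)/\varepsilon$ satisfies the same bounds and has an equilibrium at $0$. Start at $z_1=(D_1,0)$, fix $\eta$ and $T$, and let $\varepsilon\to0$. Then $\bar z_T\to z_1$, and for small $\varepsilon$,
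\[
f\big(\bar x_T,\tfrac1{2\varepsilon}\big)-f(0,\bar y_T)=\bar x_T/2\longrightarrow D_1/2 .
\]
Hence the unrestricted duality gap has no bound of the form $C(D_1,G,L,\eta)/T$.

\end{document}
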